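# Fixed Points in Team Based CTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the synchronous team semantics of Krebs, Meier and Virtema, the until operators of CTL are fixed points built from the next operators and Boolean disjunction. We ask what happens when all such fixed points are admitted. On any single finite Kripke structure nothing new becomes definable: synchronous CTL already defines every non-empty, downward closed set of finite teams that respects a counting variant of bisimilarity. Model checking a given team becomes EXPTIME-complete. If some members may be replicated arbitrarily often, model checking is EXPTIME-complete for greatest fixed points without existential until, Ackermann-complete for greatest fixed points with it, and undecidable with least fixed points. Undecidability already holds for the formula $\mu Z.(p\ \mathsf{or}\ \mathsf{EX}\,\mathsf{AX}\,Z)$, on teams consisting of one distinguished member and arbitrarily many copies of another.

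## I. Introduction

Fixed points are the standard means of evaluating the computation tree logic CTL, and admitting arbitrary ones leads to the modal $\mu$-calculus [15]. Classically, this step does not endanger model checking. On a structure with $d$ states, each fixed point can be replaced by its $d$-fold unfolding.

Krebs, Meier and Virtema [16] evaluate CTL on *teams*, which are finite multisets of states. In their synchronous semantics the members follow paths of their own but share a clock, so $\mathsf{EF}p$ asks that all of them reach $p$ at the same moment. A finite structure has infinitely many teams, and the unfolding argument no longer applies to all of them at once. This matters when one wants to verify a specification for any number of copies of a process.

In this article we ask which fixed points synchronous CTL can afford. The simplest new one is suggested by the PSPACE-hardness proof of [16], where $\mathsf{EX}$ and $\mathsf{AX}$ alternate a prescribed number of times before the team has to synchronise. Letting them alternate *until* it synchronises gives

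$$\mathit{Sync}:=\mu Z.(p\ \mathsf{or}\ \mathsf{EX}\,\mathsf{AX}\,Z),$$

where $\mathsf{or}$ is Boolean disjunction. This formula describes a game on several independent boards. Eve moves on every board, then Adam does, and Eve wins if after some round all boards show $p$.

One might expect such games to be decidable for arbitrarily many boards. The boards do not communicate. No formula can demand that *some* member does something, because satisfaction is inherited by subteams. By Dickson's lemma, the satisfying teams even have a finite description. We show that this description cannot be computed. The reason is that an existential until can force a team through a bottleneck, and thereby single out exactly one member.

*Related work.* Model checking synchronous CTL on a given team is PSPACE-complete [16], also with Boolean negation [17]. Chatterjee and Doyen [5] study a different extension of CTL by synchronisation. We know of no earlier study of general fixed points in the semantics of [16].

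The closest algorithmic results concern populations of identical agents. Steering arbitrarily many adversarial agents by a common action is EXPTIME-complete [2]. Colcombet, Fijalkow and Ohlmann [6] proved the variant with random agents decidable, by computing a greatest fixed point around a reachability operator. Gimbert, Mascle and Totzke [9] showed that this variant is EXPTIME-complete too. Our Ackermannian upper bound follows the scheme of [6], including its reduction from flows to distance automata. Our lower bound shows that greatest fixed points around reachability admit no comparable speed-up in general. Bottlenecks for single agents also appear in [6].

We reduce from problems that are known to be hard for reset machines [19] and broadcast protocols [7], models in which moving exactly one token is a primitive. Our definability theorem is a team counterpart of the characterisation of finite structures by CTL [3]. It adapts the excluded-subteam formulas of propositional and modal dependence logic [11, 20].

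*Results.* Let $\mu\mathrm{CTL}$ be synchronous CTL with Boolean disjunction and least and greatest fixed points. Let $\nu\mathrm{CTL}$ be its fragment without the binder $\mu$, and let $\nu\mathrm{CTL}^-$ omit existential until as well. Model checking is complete for the following classes.

| Logic | A given team | Arbitrarily many copies |
|---|---|---|
| $\nu\mathrm{CTL}^-$ | EXPTIME | EXPTIME |
| $\nu\mathrm{CTL}$ | EXPTIME | ACKERMANN |
| $\mu\mathrm{CTL}$ | EXPTIME | $\Pi^0_1$ |

We also determine which sets of teams of a given finite structure are definable. The answer is the same for CTL and for $\mu\mathrm{CTL}$. Thus $\mathit{Sync}$ has a CTL equivalent on each finite structure, but we show that its length has no computable bound.

*Structure of the paper.* Section II contains the definitions and the results we import. Section III bounds how far each operator can count. Section IV treats definability, and Section V proves the entries of the table. We close with open questions.

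## II. Preliminaries

### A. Complexity

Let $\mathrm{Ack}$ be the Ackermann function. ACKERMANN is the class of problems decidable in time $\mathrm{Ack}(p(n))$ for some primitive recursive $p$. Hardness refers to primitive recursive reductions, and applying a primitive recursive function to such a time bound does not leave the class [18]. The class $\Pi^0_1$ consists of the complements of recursively enumerable sets.

A *reset machine* has a finite control and counters. Each transition increments a counter, decrements a positive counter, or resets a counter to zero.

**Proposition 1** ([19], see also [18])**.** *It is ACKERMANN-hard to decide whether a reset machine, started with all counters zero, can reach a given control state.*

A sequence $x_0,x_1,\dots$ in $\mathbb N^n$ is *bad* if there are no $i<j$ with $x_i\le x_j$. By Dickson's lemma, bad sequences are finite.

**Proposition 2** ([8])**.** *For every strictly increasing primitive recursive $G$ there is a primitive recursive $p$ with the following property. A bad sequence in $\mathbb N^n$ in which the entries of $x_j$ are at most $G^j(n)$ has length at most $\mathrm{Ack}(p(n))$.*

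A *distance automaton* is a nondeterministic finite automaton with transition weights $0$ and $1$. The value of an accepted word is the least weight of an accepting run.

**Proposition 3** ([10])**.** *If the values of the words accepted by a distance automaton with $N$ states are bounded, then they are at most $2^{7N^3}$.*

### B. Temporal Logic

A Kripke structure $K=(W,R,\eta)$ is finite and has a total transition relation. Throughout, $d=|W|$, and $R(S)$ is the set of successors of $S\subseteq W$.

A *team* is a vector $T\in\mathbb N^W$, and $|T|$ is its number of members. A *subteam* is a vector $T'\le T$. We identify a set of states with the team containing each of them once. Thus $F+nS$ is the team $F$ together with $n$ copies of every state in $S$.

We write $T\to T'$ if $T'$ arises by moving each member of $T$ along one edge. Copies of a state may take different edges. A *run* is a sequence $T_0\to T_1\to\cdots$. Choosing a path for each member yields a run, and every run arises in this way.

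The formulas of $\mu\mathrm{CTL}$ are given by

$$\varphi::=p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathsf{PX}\varphi\mid\mathsf P[\varphi\,\mathsf U\,\varphi]\mid\mathsf P[\varphi\,\mathsf W\,\varphi]\mid\varphi\ \mathsf{or}\ \varphi\mid Z\mid\mu Z.\varphi\mid\nu Z.\varphi,$$

where $\mathsf P\in\{\mathsf E,\mathsf A\}$. CTL omits the last four constructs. The abbreviations $\top$, $\bot$ and $\mathsf F$ are as usual.

A *property* is a non-empty set of teams that is closed under subteams. The properties form a complete lattice with least element $\{\emptyset\}$, and variables range over this lattice.

**Definition 4** (Synchronous semantics)**.** The set $[\![\varphi]\!]$ of teams satisfying $\varphi$ is defined as follows.

- A literal holds in $T$ if it holds at every member.
- The connectives $\wedge$ and $\mathsf{or}$ denote intersection and union.
- $\varphi\vee\psi$ holds in $T$ if $T=T_1+T_2$ with $T_1\in[\![\varphi]\!]$ and $T_2\in[\![\psi]\!]$.
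- $\mathsf{EX}\varphi$ (respectively $\mathsf{AX}\varphi$) holds in $T$ if $\varphi$ holds in some (every) $T'$ with $T\to T'$.
- $\mathsf E[\varphi\,\mathsf U\,\psi]$ (respectively $\mathsf A[\varphi\,\mathsf U\,\psi]$) holds in $T$ if some (every) run from $T$ reaches a team satisfying $\psi$, with $\varphi$ true at all earlier times. Weak until $\mathsf W$ also accepts runs on which $\varphi$ always holds.
- $\mu$ and $\nu$ denote least and greatest fixed points in the lattice of properties.

On CTL this is the synchronous semantics of [16]. We also apply the operators directly to properties, as in $\mathsf E[D_1\,\mathsf U\,D_2]$.

**Remark.** A corollary in [16] states that multiplicities do not affect satisfaction. For the synchronous semantics this is not correct. Take the edges $w\to u$, $w\to v$, $v\to u$, $u\to z$ and $z\to z$, with $p$ true only at $u$. One copy of $w$ satisfies $\mathsf{AF}p$, but two copies do not. Corollary 11 says exactly when multiplicities matter.

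## III. Properties of the Synchronous Semantics

We first check that the semantics is well defined. Afterwards we measure how many copies of a state each operator can tell apart.

**Lemma 5** (Downward closure and locality)**.** *The set $[\![\varphi]\!]$ is a property and is monotone in the values of the variables. Its teams of size at most $n$ depend only on the teams of size at most $n$ in those values. Least and greatest fixed points are the union and the intersection, respectively, of their finite approximants.*

*Proof.* We use induction on $\varphi$. A split or a run of $T$ restricts to any subteam. By totality, every run of a subteam extends to a run of $T$. This gives downward closure. Monotonicity and satisfaction by the empty team are immediate, and no clause refers to a larger team. Finally, the approximants of a fixed point become stationary on the finitely many teams of size at most $n$, so their limit is a fixed point. ∎

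The teams of any one size form a finite graph under $\to$, so the classical identities hold:

$$\mathsf P[\varphi\,\mathsf U\,\psi]\equiv\mu Z.\big(\psi\ \mathsf{or}\ (\varphi\wedge\mathsf{PX}Z)\big),\qquad \mathsf P[\varphi\,\mathsf W\,\psi]\equiv\nu Z.\big(\psi\ \mathsf{or}\ (\varphi\wedge\mathsf{PX}Z)\big).\tag{1}$$

The *norm* $\|D\|$ of a property is the least $k$ such that $T\in D$ and $T(w)>k$ imply $T+\{w\}\in D$. It exists because the complement of $D$ has finitely many minimal elements. If $\|D\|\le k$, then truncating multiplicities at $k+1$ does not affect membership. Hence $D$ is described by a finite table.

A *pair* $(F,S)$ consists of a team $F$ and a set $S\subseteq W$. We write $(F,S)\sqsubseteq D$ if $F+nS\in D$ for all $n$. If $\|D\|\le k$, then

$$(F,S)\sqsubseteq D\iff F+(k+1)S\in D.\tag{2}$$

The *pair graph* has an edge from $(F,S)$ to $(F',S')$ whenever $F\to F'$ and $S'\subseteq R(S)$. Given properties $D_1$ and $D_2$, a *refutation* is a path in this graph on which no pair is $\sqsubseteq D_2$ and which satisfies one of two conditions:

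- it is finite and ends in a pair that is $\not\sqsubseteq D_1$; or
- it is infinite, and from some point on its second components contain only states that lie on cycles of $K$.

**Lemma 6** (Universal until)**.** *Let $\|D_1\|,\|D_2\|\le k$ and $D=\mathsf A[D_1\,\mathsf U\,D_2]$. For a pair $(F,S)$ put $P=2^d(|F|+1)^d$ and $N=(k+1)\,d\,P\,(1+d!)$. The following are equivalent:*

1. *$(F,S)\not\sqsubseteq D$;*
2. *some refutation starts in $(F,S)$;*
3. *$F+NS\notin D$.*

*Proof.* Clearly 3 implies 1.

Assume 1, and take a run from some $F+nS$ with $n\ge1$ that violates the until condition. It either avoids $D_2$ forever, or avoids $D_2$ up to and including a team outside $D_1$. At each time, record the team formed by the members of $F$ and the set of states occupied by the other members. Each member visits a state lying on no cycle at most once. So the record is a refutation.

Assume 2. At most $P$ pairs are reachable from $(F,S)$. We may therefore choose the refutation $(F_t,S_t)_t$ to be either a path with at most $P$ pairs, or a lasso with a stem of length $\sigma\le P$ and a loop of length $\lambda\le P$. On the loop, all states in the sets $S_t$ lie on cycles.

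Consider all times $t$ of the finite path, or all $t<\sigma+\lambda\,d!$ for the lasso. For each such $t$ and each $z\in S_t$, choose a path of $K$ that starts in $S$ and is in $z$ at time $t$. In the lasso case with $t\ge\sigma$, let it continue around a simple cycle through $z$. It then revisits $z$ every $\lambda\,d!$ steps.

Send $k+1$ members along each chosen path, and let $F$ follow the teams $F_t$. This is a run of a subteam of $F+NS$. At every time $t$ of the refutation it contains $F_t+(k+1)S_t$. By (2) it violates the until condition, which proves 3. ∎

The next proof uses the cut automaton of [6].

**Lemma 7** (Existential until)**.** *Let $k\ge1$, $\|D_1\|,\|D_2\|\le k$ and $D=\mathsf E[D_1\,\mathsf U\,D_2]$. There is a number $N$, elementary in $d$, $k$ and $|F|$, such that $F+NS\in D$ implies $(F,S)\sqsubseteq D$.*

*Proof.* Assume $S\ne\emptyset$, as otherwise there is nothing to show. Let $\Sigma_i$ be the set of vectors $v\in\{0,\dots,k,\infty\}^W$ such that every team $T\le v$ lies in $D_i$. By the norm bound, each team of $D_i$ lies below such a vector. Hence $T\in D$ if and only if there are a word $u=v_0\cdots v_\ell\in\Sigma_1^*\Sigma_2$ and teams $T=T_0\to\cdots\to T_\ell$ with $T_i\le v_i$.

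Fix $u$. Unfold $K$ into the layers $W\times\{0\},\dots,W\times\{\ell\}$, and give the node $(w,i)$ capacity $v_i(w)$. For $X\subseteq W$, let $f_X(u)$ be the least capacity of a set of nodes meeting every path from $X\times\{0\}$ to the last layer. Write $T(X)=\sum_{w\in X}T(w)$. By the integral max-flow min-cut theorem, the teams $T_i$ exist exactly if

$$T(X)\le f_X(u)\quad\text{for all }X\subseteq W.\tag{3}$$

Consider the weighted automaton whose states are the subsets of $W$. On the letter $v$ it moves from $X$ to $R(X\setminus Y)$ with weight $v(Y)$, for any $Y\subseteq X$ with $v(Y)<\infty$. Then $f_X(u)$ is the least weight of a run on $u$ from $X$ to $\emptyset$, or $\infty$ if there is none.

Let $L$ consist of the words $u\in\Sigma_1^*\Sigma_2$ with $F(X)\le f_X(u)$ for all $X$. A deterministic automaton of elementary size recognises $L$: it stores the least weights between all pairs of subsets, truncated at $|F|$. Put $f(u)=\min\{f_X(u):X\cap S\ne\emptyset\}$. By (3):

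- if $F+nS\in D$, then $f(u)\ge n$ for some $u\in L$;
- if $f(u)\ge|F|+dn$ for some $u\in L$, then $F+nS\in D$.

Suppose $(F,S)\not\sqsubseteq D$. By the second item, $f$ is finite and bounded on $L$. The product of the two automata computes $f$ on $L$ and has elementarily many states, say $N_0$. Replacing its positive weights by $1$ changes values by a factor of at most $dk$. Proposition 3 therefore gives $f\le dk\,2^{7N_0^3}$ on $L$. By the first item, $F+NS\notin D$ for $N=dk\,2^{7N_0^3}+1$. ∎

**Lemma 8** (Growth of norms)**.** *There is a strictly increasing primitive recursive $G$ with the following property. If $k\ge d$, then each of $\wedge$, $\mathsf{or}$, $\vee$, $\mathsf{EX}$, $\mathsf{AX}$, $\mathsf{EU}$ and $\mathsf{AU}$ maps properties of norm at most $k$ to a property of norm at most $G(k)$. The table of the result is computable from those of the arguments in time primitive recursive in $k$.*

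*Proof.* Intersections and unions have norm at most $k$. For $\vee$ the bound is $2k$, since one part then receives more than $k$ copies of $w$. Likewise the bound for $\mathsf{EX}$ is $dk$.

For $\mathsf{AX}$, let $T(w)>d(k+1)$. Any step from $T+\{w\}$ sends at least $k+2$ copies of $w$ to a single state. Deleting one of them gives a successor of $T$ and does not affect membership in the argument. So the bound is $d(k+1)$.

Let $D$ be the result of an until operator. Lemmas 6 and 7 provide a monotone function $g$, elementary in $k$ and its argument, such that $F+g(|F|)S\in D$ implies $(F,S)\sqsubseteq D$. Put $k_0=0$ and $k_{j+1}=k_j+g(dk_j)$.

Suppose $T\in D$ and $T(w)>k_{d+1}$. One of the $d+1$ intervals $(k_j,k_{j+1}]$ with $j\le d$ contains no entry of $T$. Let $S$ be the set of states of multiplicity above $k_{j+1}$, and let $F$ be the part of $T$ outside $S$. Then $|F|\le dk_j$, so $F+g(|F|)S\le T$ and $(F,S)\sqsubseteq D$. As $w\in S$, we get $T+\{w\}\in D$. Thus $\|D\|\le k_{d+1}$, which has a primitive recursive bound in $k$.

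Given the norm bound, each entry of the table is found by searching a finite graph of teams. ∎

## IV. Expressive Power

In this section we fix the structure and determine which properties are definable on it.

**Definition 9.** A state is *linear* if all paths from it carry the same sequence of labels. Two teams are *similar* if

- each bisimulation class of non-linear states contains equally many members of both, and
- each bisimulation class of linear states meets both or neither.

**Theorem 10.** *For a set $D$ of teams of a finite Kripke structure $K$, the following are equivalent:*

1. *$D$ is defined on $K$ by a CTL formula;*
2. *$D$ is defined on $K$ by a closed $\mu\mathrm{CTL}$ formula;*
3. *$D$ is non-empty and closed under subteams and similarity.*

*Proof.* Let $\pi$ map teams to the bisimulation quotient of $K$, adding multiplicities. Splits and steps project along $\pi$ and can be lifted back. So $\pi^{-1}$ commutes with the connectives and the next operators. By Lemma 5 and (1), it commutes with all operators. Every set as in 3 is the preimage of a set of the same kind. We may therefore assume that distinct states are not bisimilar. A linear state then has a unique successor, which is again linear.

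Clearly 1 implies 2.

For the implication from 2 to 3, call a property *saturated* if it is closed under duplicating a linear member. Literals, $\{\emptyset\}$ and $\mathbb N^W$ are saturated, and unions and intersections preserve saturation. So does $\vee$, as the copy can join the part of the original. So do $\mathsf{EX}$ and $\mathsf{AX}$, as the copy and the original must move to the same linear state. By Lemma 5 and (1), every definable property is saturated, and hence closed under similarity.

Now assume 3. A formula built from literals, $\wedge$, $\vee$, $\mathsf{EX}$ and $\mathsf{AX}$ holds in a team exactly if it holds classically at each member, by an immediate induction. By the Hennessy–Milner theorem [12], every $A\subseteq W$ thus has a formula $\chi_A$ saying that all members lie in $A$. Put

$$\kappa:=\bigwedge_{u\in W}\mathsf E[\chi_{\{u\}}\,\mathsf W\,\chi_{W\setminus\{u\}}].$$

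A team containing $u$ and some other state satisfies neither argument of the conjunct for $u$. A team of copies of $u$ satisfies that conjunct by following a single path, and a team avoiding $u$ satisfies it at once. Hence $\kappa$ says that all members occupy the same state.

If $w$ is not linear, then for some $j$ it reaches two distinct states in exactly $j$ steps. The formula $\varepsilon_w:=\chi_{\{w\}}\wedge(\mathsf{AX})^j\kappa$ therefore defines $\{\emptyset,\{w\}\}$.

Let $M$ be a minimal team outside $D$, and let $A$ be its set of states. Then $A\ne\emptyset$, and closure under similarity gives $M(w)\le1$ for linear $w$. Put

$$\xi_M:=\chi_{W\setminus A}\ \vee\ \bigvee_{i=1}^{|A|-1}\kappa\ \vee\ \bigvee_{w\in A}\ \bigvee_{i=1}^{M(w)-1}\varepsilon_w .$$

The first two groups together hold exactly in the teams that miss some state of $A$. The last group absorbs up to $M(w)-1$ copies of each $w\in A$. Thus $\xi_M$ holds in $T$ exactly if $M\not\le T$. By Dickson's lemma there are finitely many such $M$, and the conjunction of the formulas $\xi_M$ defines $D$. ∎

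**Corollary 11.** *Two teams of a finite Kripke structure satisfy the same CTL formulas, or equivalently the same closed $\mu\mathrm{CTL}$ formulas, if and only if they are similar.*

*Proof.* The subteams of the teams similar to $T$ form a set $D_T$ as in item 3. If $T'\in D_T$ and $T\in D_{T'}$, then $T$ and $T'$ are similar. Both directions now follow from Theorem 10. ∎

## V. Complexity Results

For a logic $\mathcal L$ we consider two problems. Multiplicities are written in binary.

> **Problem:** $\mathrm{MC}(\mathcal L)$
> **Input:** A Kripke structure $K$, a team $T$, a closed formula $\varphi\in\mathcal L$.
> **Question:** Is $T\in[\![\varphi]\!]$?

> **Problem:** $\mathrm{MC}^\omega(\mathcal L)$
> **Input:** A Kripke structure $K$, a pair $(F,S)$, a closed formula $\varphi\in\mathcal L$.
> **Question:** Is $F+nS\in[\![\varphi]\!]$ for every $n\in\mathbb N$?

### A. A Given Team

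**Theorem 12.** *$\mathrm{MC}(\mathcal L)$ is EXPTIME-complete for each of $\nu\mathrm{CTL}^-$, $\nu\mathrm{CTL}$ and $\mu\mathrm{CTL}$.*

*Proof.* For hardness, take an alternating Turing machine that always halts, runs in polynomial space, and decides an EXPTIME-complete language [4].

A configuration is encoded by a team with one member $(\tau,i,j,a)$ for each cell $j$. Here $\tau$ is the last transition (initially a dummy), $i$ is the head position, and $a$ is the content of cell $j$. For every transition $\tau'$, this state has one successor with first component $\tau'$. In it the head is moved, staying within the tape, and $a$ is overwritten if $i=j$.

Label the state with $\tau$ and with the target control state of $\tau$. Add the proposition $r_b$ whenever $i\ne j$ or $a=b$. The team of a configuration then satisfies $r_b$ exactly if the head reads $b$.

For a control state $q$ and a symbol $b$, combine the formulas $\mathsf{EX}(\tau\wedge Z)$ for the applicable transitions $\tau$ into a formula $\theta_{q,b}$. Use $\mathsf{or}$ if $q$ is existential and $\wedge$ if it is universal. For accepting and rejecting $q$, take $\top$ and $\bot$. Let $\theta$ be the Boolean disjunction of all $q\wedge r_b\wedge\theta_{q,b}$. Since the machine halts, the initial team satisfies $\nu Z.\theta$ exactly if the input is accepted.

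For membership, Lemma 5 lets us work with the teams of size at most $|T|$. There are at most $B=(|T|+2)^d$ of them, and $\to$ can be tested by a flow computation. Nested fixed-point iteration takes $B^{O(|\varphi|)}$ steps. ∎

### B. Greatest Fixed Points without Existential Until

A closed formula $\varphi$ of $\nu\mathrm{CTL}$ yields a system of equations. First eliminate $\mathsf W$ by (1) and rename the bound variables apart. Then introduce an unknown $X_\psi$ for each subformula $\psi$. For $\psi=\nu Z.\theta$, take the equations $X_\psi=X_\theta$ and $X_Z=X_\psi$. Every other equation applies the main operator of $\psi$ to the unknowns of its arguments. The two strong until operators are kept as monotone operators.

All binders are greatest fixed points. By Bekić's principle (see [1]), $[\![\varphi]\!]$ is therefore a component of the greatest solution. The *descending iteration* starts with $\mathbb N^W$ in every component and repeatedly applies all equations. By Dickson's lemma it reaches the greatest solution after finitely many rounds.

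**Theorem 13.** *$\mathrm{MC}^\omega(\nu\mathrm{CTL}^-)$ is EXPTIME-complete.*

*Proof.* Hardness follows from Theorem 12 with $S=\emptyset$.

Let $m$ be the size of the input team. For a property $D$, let $\alpha(D)$ be the set of pairs $(F,S)\sqsubseteq D$ with $|F|\le m$. There are exponentially many such pairs. We claim that, for each operator, $\alpha$ of the result can be computed in exponential time from $\alpha$ of the arguments.

Literals and $\wedge$ are clear. Since the teams $F+nS$ form a chain, $\alpha(D_1\cup D_2)=\alpha(D_1)\cup\alpha(D_2)$. Moreover:

- $(F,S)\sqsubseteq D_1\vee D_2$ if and only if $F=F_1+F_2$ and $S=S_1\cup S_2$ for some $(F_i,S_i)\sqsubseteq D_i$.
- $(F,S)\sqsubseteq\mathsf{EX}D$ if and only if there is a pair $(F',S')\sqsubseteq D$ such that $F\to F'$ and each state of $S$ has a successor in $S'$.
- $(F,S)\sqsubseteq\mathsf{AX}D$ if and only if $(F',R(S))\sqsubseteq D$ whenever $F\to F'$.

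The implications from right to left follow from downward closure.

For the converse of the first two, take a witnessing split of $F+2nS$, or a witnessing step from $F+dnS$. Each state of $S$ sends at least $n$ copies to one part, or to one successor. Among the finitely many resulting choices of pairs, one occurs for infinitely many $n$. For the converse of the third, note that $F+dnS$ has a successor containing $F'+nR(S)$.

For $\mathsf{AU}$, Lemma 6 reduces the computation to finding a path or a lasso in the pair graph. This proves the claim.

Consequently, the image under $\alpha$ of each round of the descending iteration determines the image of the next. These images decrease, so they become constant after exponentially many rounds. Their final value is the image of the greatest solution. ∎

### C. Greatest Fixed Points

The preceding proof works because replicated members never have to be tracked individually. Existential until changes this, as we show by simulating machines that move single tokens.

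A *token machine* $M$ has a finite set $Q$ of control states, a finite set $C$ of registers, and transitions $\delta=(q,\mathit{op},q')$. A configuration is a pair $(q,x)$ with $x\in\mathbb N^C$. For registers $a\ne b$ there are two operations:

- $\mathrm{one}(a,b)$ moves one token from $a$ to $b$, and is disabled if $a$ is empty;
- $\mathrm{all}(a,b)$ moves all tokens of $a$ to $b$, and is always enabled.

An *$n$-run* starts in a designated control state $q_0$, with $n$ tokens in a designated register $c_0$ and none elsewhere. An $n$-run remains executable if $n$ is increased.

We build a structure $K_M$ whose states are pairs, each labelled with its two components. We call the first component the *mode*. For $q\in Q$ and $c\in C$ there is a state $(q,c)$ with a self-loop. For each transition $\delta=(q,\mathit{op},q')$ and each $c\in C$ there is a state $(\delta,c)$ and an edge $(q,c)\to(\delta,c)$.

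If $\mathit{op}=\mathrm{all}(a,b)$, we add the edges $(\delta,a)\to(q',b)$ and $(\delta,c)\to(q',c)$ for $c\ne a$. We put

$$\beta_\delta:=\mathsf{EX}(\delta\wedge\mathsf{EX}Z).$$

If $\mathit{op}=\mathrm{one}(a,b)$, we add a state $(\delta,h)$, called the *hand*, and a state $(\delta,g)$ for tokens that have passed through it. We add the following edges:

- self-loops at $(\delta,c)$ for $c\in C\cup\{g\}$;
- $(q,a)\to(\delta,h)$ and $(\delta,a)\to(\delta,h)\to(\delta,g)$;
- $(\delta,h)\to(q',b)$, $(\delta,g)\to(q',a)$, and $(\delta,c)\to(q',c)$ for $c\in C$.

In this case we put

$$\gamma_\delta:=\neg h\vee\mathsf{AX}\,\mathsf E[\delta\,\mathsf U\,q'],$$

$$\beta_\delta:=\mathsf{EX}\,\mathsf E\big[\big(\delta\wedge\gamma_\delta\wedge\mathsf{EX}(q'\wedge Z)\big)\ \mathsf U\ \big(\delta\wedge\neg a\wedge\neg h\big)\big].$$

Finally, let $\beta:=\bigwedge_{\delta=(q,\mathit{op},q')}(\neg q\vee\beta_\delta)$. Apart from the variable $Z$, this is a CTL formula. Let $T(q,x)$ be the team with $x(c)$ copies of $(q,c)$ for each $c$.

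**Lemma 14** (One step)**.** *Let $x\ne0$ and let $Z$ denote the property $D$. Then $T(q,x)$ satisfies $\beta$ if and only if $T(q',x')\in D$ for every successor $(q',x')$ of $(q,x)$ in $M$.*

*Proof.* If $\delta$ does not leave $q$, its conjunct holds, as the whole team satisfies the negative literal. If $\delta$ leaves $q$, its conjunct says that the whole team satisfies $\beta_\delta$.

For $\mathrm{all}(a,b)$, both steps in $\beta_\delta$ are uniquely determined and lead to the team of the successor configuration.

Now let the operation be $\mathrm{one}(a,b)$. On teams in mode $\delta$, the formula $\gamma_\delta$ says that the hand holds at most one member. Indeed, each of the two successors of the hand satisfies $\mathsf E[\delta\,\mathsf U\,q']$ on its own, whereas a team containing both satisfies neither $\delta$ nor $q'$.

If $x(a)=0$, the transition is disabled. The goal of the until holds right after entering mode $\delta$, so $\beta_\delta$ is true.

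Let $x(a)>0$, and let $x'$ be the result of the operation. Suppose that $\beta_\delta$ holds. The witnessing run stays in mode $\delta$ up to its goal, and the tokens of $a$ can leave $a$ only through the hand. Consider the first time at which the hand is occupied. The goal fails at that time and at all earlier times, so the left argument of the until holds. By $\gamma_\delta$, the hand holds exactly one member. The unique successor team in mode $q'$ is then $T(q',x')$, which therefore lies in $D$.

Conversely, let $T(q',x')\in D$. Move one token of $a$ into the hand in every step, beginning with the step that enters mode $\delta$, and keep the team in this mode. In each of the first $x(a)$ teams the hand holds one member. As the tokens in $g$ return to $a$ on exit, the successor in mode $q'$ is always $T(q',x')$. One further step reaches the goal. ∎

**Theorem 15.** *$\mathrm{MC}^\omega(\nu\mathrm{CTL})$ is ACKERMANN-hard. This holds for $F=\emptyset$, $|S|=1$, and formulas $\nu Z.\theta$ in which $\theta$ is built from $Z$ and the constructs of CTL.*

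*Proof.* We reduce from the complement of the problem in Proposition 1. Given a reset machine, take its counters and a pool $c_0$ as registers. Simulate an increment of $c$ by $\mathrm{one}(c_0,c)$, a decrement by $\mathrm{one}(c,c_0)$, and a reset by $\mathrm{all}(c,c_0)$. The reset machine reaches $q_f$ exactly if, for some $n\ge1$, an $n$-run of this token machine does.

Apply Lemma 14 inductively to the approximants of $\nu Z.(\neg q_f\wedge\beta)$. For $x\neq0$, the team $T(q,x)$ lies in the $j$-th approximant exactly if $q_f$ cannot be reached from $(q,x)$ in fewer than $j$ steps. Hence $q_f$ is unreachable if and only if any number of copies of $(q_0,c_0)$ satisfies the formula. ∎

**Theorem 16.** *$\mathrm{MC}^\omega(\nu\mathrm{CTL})$ is in ACKERMANN. Within the same time bound one can compute a bound on the norm of $[\![\varphi]\!]$ and its table.*

*Proof.* Carry out the descending iteration on tables, and let $r$ be the number of unknowns. By Lemma 8, all norms after $j$ rounds are at most $G^j(d)$.

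If round $j+1$ changes something, it removes a team $T_j$ from some component $i_j$. By truncation we may assume that the entries of $T_j$ are at most $G^{j+1}(d)+1$. Prefix $T_j$ with the $i_j$-th unit vector of $\mathbb N^r$.

The resulting sequence is bad. Indeed, if $j<j'$, $i_j=i_{j'}$ and $T_j\le T_{j'}$, then by downward closure $T_j$ would still be present after $j'$ rounds. Proposition 2, with $n=r+G(d)+1$ and the vectors padded by zeros, gives an Ackermannian bound on the number of rounds.

The total time is primitive recursive in this number and the input size. The query is then answered by (2). ∎

**Corollary 17.** *$\mathrm{MC}^\omega(\nu\mathrm{CTL})$ is ACKERMANN-complete.*

### D. Least Fixed Points

The next statement is a form of the undecidability of liveness for broadcast protocols [7]. We repeat the argument for our machines.

**Proposition 18.** *It is $\Pi^0_1$-hard to decide whether a token machine has no infinite $n$-run for any $n$.*

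*Proof.* Take a deterministic Minsky machine, and add a counter that is incremented before each instruction. The registers are its counters, a pool $c_0$, and a bin $z$.

An increment of $c$ becomes $\mathrm{one}(c_0,c)$. A conditional decrement becomes a choice between $\mathrm{one}(c,c_0)$, leading to the non-zero branch, and $\mathrm{all}(c,z)$, leading to the zero branch. On halting, all counters are emptied into the pool and the machine restarts.

If the Minsky machine halts, then for large $n$ its computation can be repeated forever. Conversely, an infinite $n$-run restarts infinitely often, because the added counter is bounded by $n$. The bin is eventually constant, and from then on all zero tests are correct. Two consecutive restarts after that point enclose a halting computation. ∎

By Lemmas 5 and 14 and König's lemma, a non-empty team $T(q,x)$ satisfies $\mu Z.\beta$ exactly if $(q,x)$ has no infinite run. This already proves undecidability, with $F=\emptyset$ and $|S|=1$. To make the formula independent of the machine, we hand the control over to a single member of the team.

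**Theorem 19.** *Given a Kripke structure over the single proposition $p$ and two states $v,w$, it is $\Pi^0_1$-hard to decide whether $\{v\}+n\{w\}$ satisfies $\mathit{Sync}$ for every $n$.*

*Proof.* Let $M$ be a token machine. We first define a game on $K_M$ whose rules are enforced by a referee. We then build the referee into the structure.

*The refereed game.* There is a finite graph of *locations*. Each location $\lambda$ has an owner and a set $A_\lambda$ of states of $K_M$. At $\lambda$, Eve must move the current team by one step, so that all members are in $A_\lambda$ and at most one is in a hand. The owner then chooses the next location. A player who cannot move loses, and Eve loses all infinite plays.

| Location $\lambda$ | $A_\lambda$ | Owner | Successors |
|---|---|---|---|
| $q\in Q$ | mode $q$ | Adam | the transitions leaving $q$ |
| $\delta=(q,\mathrm{all}(a,b),q')$ | mode $\delta$ | Adam | $q'$ |
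| $\delta=(q,\mathrm{one}(a,b),q')$ | mode $\delta$ without $h$ | Eve | $\mathrm{lift}_\delta$, $\mathrm{done}_\delta$ |
| $\mathrm{lift}_\delta$ | mode $\delta$ | Adam | $\delta$, $q'$ |
| $\mathrm{done}_\delta$ | mode $\delta$ without $a$ and $h$ | Adam | none |

Play starts at location $q_0$ with $n$ copies of $(q_0,c_0)$.

Suppose that $M$ has an infinite $n$-run. Adam chooses its transitions, and he leaves $\mathrm{lift}_\delta$ for $q'$ exactly when the hand is occupied. Until then $(\delta,a)$ is occupied, so Eve has no legal move at $\mathrm{done}_\delta$. Every completed transition is simulated correctly. The play is infinite or Eve gets stuck, so Adam wins.

Suppose that $M$ has no infinite $n$-run. While $(\delta,a)$ is occupied, Eve chooses $\mathrm{lift}_\delta$ and puts one member into the hand. Otherwise she chooses $\mathrm{done}_\delta$ and wins. Adam can return from $\mathrm{lift}_\delta$ to $\delta$ only finitely often in a row, and leaving for $q'$ completes a correct step of $M$. So the play is finite. As Eve always has a legal move, she wins.

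*Removing the referee.* Number the locations $1,\dots,m$ and put $L=4m+4$. In the game described by $\mathit{Sync}$, Eve moves all members at even times and Adam moves them at odd times. Eve wins if at some even time all members satisfy $p$.

The new structure has one part for a *leader* and one for the *crowd*. All connecting paths below consist of fresh states. The proposition $p$ holds only where stated, and paths with no stated continuation end in a loop without $p$.

The leader has a state $\lambda$ for every location. An *option* at $\lambda$ is a singleton set containing a successor location if Eve owns $\lambda$. If Adam owns $\lambda$, the only option is the set of all its successors. For each option $O$, a path of length $L-1$ leads from $\lambda$ to a state $[\lambda,O]$. The successors of $[\lambda,O]$ are the locations in $O$ and a state $\mathrm{challenge}_\lambda$. From $\mathrm{challenge}_\lambda$ there is a single path, on which $p$ holds exactly after $4\lambda$ and $4\lambda+2$ steps.

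The crowd has states $\langle u,\lambda\rangle$ for $u\in A_\lambda$. For every edge $u\to u'$ of $K_M$ and every $\lambda'$ with $u'\in A_{\lambda'}$, a path of length $L$ leads from $\langle u,\lambda\rangle$ to $\langle u',\lambda'\rangle$. In addition, $\langle u,\lambda\rangle$ has an *exit* successor. We count steps from $\langle u,\lambda\rangle$.

- If $u$ is not a hand, the exit continues along a single path, with $p$ exactly after $4\lambda$ and $4\lambda+2$ steps.
- If $u$ is a hand, the exit state has two successors, each continuing along a single path. One has $p$ exactly after $4\lambda$ steps, the other exactly after $4\lambda+2$ steps.

Let $v$ be the leader state $q_0$ and let $w=\langle(q_0,c_0),q_0\rangle$. Since $L$ is even, Eve chooses the options and the paths of the crowd. Adam chooses at the states $[\lambda,O]$ and at the exit states.

If Eve wins the refereed game, she copies her strategy. The refereed play would end with Adam stuck, where his only move is to challenge. So he challenges at some point, say for $\lambda$. All crowd members are then in states $\langle u,\lambda\rangle$, and at most one of these has a hand as its $u$. Eve sends all of them to their exits. After $4\lambda$ or $4\lambda+2$ steps, the whole team satisfies $p$.

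If Adam wins the refereed game, he copies his strategy as long as Eve moves legally. During this time the leader never satisfies $p$. Suppose that Eve first moves illegally at time $t$, with the leader at $\lambda$. Adam challenges at the end of this move, so the leader satisfies $p$ only at times $t+L+4\lambda$ and $t+L+4\lambda+2$. There are three kinds of illegal move.

1. A crowd member exits at time $t$. It never satisfies $p$ from time $t+L$ on.
2. A crowd member heads for $\langle u',\lambda'\rangle$ with $\lambda'\ne\lambda$. Before time $t+2L$ it can satisfy $p$ only at times $t+L+4\lambda'$ and $t+L+4\lambda'+2$.
3. Two crowd members head for hands, both with location $\lambda$. If one of them does not exit at time $t+L$, it misses both times of the leader. If both exit, Adam sends them along different branches.

In each case the team never satisfies $p$.

Thus $\{v\}+n\{w\}$ satisfies $\mathit{Sync}$ exactly if $M$ has no infinite $n$-run. Proposition 18 completes the proof. ∎

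Each single value of $n$ can be checked by Theorem 12, which gives the matching upper bound.

**Corollary 20.** *$\mathrm{MC}^\omega(\mu\mathrm{CTL})$ is $\Pi^0_1$-complete, and remains so for the fixed formula $\mathit{Sync}$.*

**Corollary 21.** *On every finite structure over $p$, the formula $\mathit{Sync}$ is equivalent to a CTL formula over $p$. No computable function of the number of states bounds the length of the shortest such formula.*

*Proof.* The first claim is an instance of Theorem 10. Suppose there were a computable bound. Given $K$, we could list the finitely many candidate formulas and compute a common bound $k$ on their norms by Theorem 16. This would also bound the norm of $[\![\mathit{Sync}]\!]$. By (2), checking the single team $\{v\}+(k+1)\{w\}$ would then decide the problem of Theorem 19. ∎

## VI. Future Work

Theorem 19 uses one member that is not replicated. We can dispense with it when the formula is part of the input. We do not know whether $\mathrm{MC}^\omega$ is decidable for $\mathit{Sync}$ itself when $F=\emptyset$. The formula in Theorem 15 also depends on the input, and it would be interesting to find a short fixed formula of the same complexity.

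The proof of Theorem 10 relies on weak until and on the next operators. We have not determined the distinguishing power of the fragments that lack them.

## VII. Conclusion

We have closed synchronous team CTL under fixed points. On a single finite structure the extension defines no new properties, and on a single team it can be evaluated in exponential time. The differences appear when teams of all sizes are verified together. Greatest fixed points keep the problem in EXPTIME as long as existential until is absent. That operator can isolate one member of an arbitrarily large team, and it raises the complexity to Ackermannian. One least fixed point around alternating next operators makes the problem undecidable.

## References

[1] A. Arnold and D. Niwiński. *Rudiments of μ-Calculus*. Elsevier, 2001.

[2] N. Bertrand, M. Dewaskar, B. Genest, H. Gimbert and A. A. Godbole. Controlling a population. *Log. Methods Comput. Sci.* 15(3), 2019. arXiv:1807.00893.

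[3] M. C. Browne, E. M. Clarke and O. Grumberg. Characterizing finite Kripke structures in propositional temporal logic. *Theor. Comput. Sci.* 59, 1988.

[4] A. K. Chandra, D. Kozen and L. J. Stockmeyer. Alternation. *J. ACM* 28(1), 1981.

[5] K. Chatterjee and L. Doyen. Computation tree logic for synchronization properties. ICALP 2016. arXiv:1604.06384.

[6] T. Colcombet, N. Fijalkow and P. Ohlmann. Controlling a random population. *Log. Methods Comput. Sci.* 17(4), 2021. arXiv:1911.01195.

[7] J. Esparza, A. Finkel and R. Mayr. On the verification of broadcast protocols. LICS 1999.

[8] D. Figueira, S. Figueira, S. Schmitz and Ph. Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's lemma. LICS 2011.

[9] H. Gimbert, C. Mascle and P. Totzke. Optimally controlling a random population. arXiv:2411.15181. See also [13].

[10] K. Hashiguchi. New upper bounds to the limitedness of distance automata. *Theor. Comput. Sci.* 233, 2000. See also [14].

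[11] L. Hella, K. Luosto, K. Sano and J. Virtema. The expressive power of modal dependence logic. AiML 2014.

[12] M. Hennessy and R. Milner. Algebraic laws for nondeterminism and concurrency. *J. ACM* 32(1), 1985.

[13] H. Gimbert, C. Mascle and P. Totzke. Optimal sequential flows. arXiv:2511.13806.

[14] H. Leung and V. Podolskiy. The limitedness problem on distance automata: Hashiguchi's method revisited. *Theor. Comput. Sci.* 310, 2004.

[15] D. Kozen. Results on the propositional μ-calculus. *Theor. Comput. Sci.* 27, 1983.

[16] A. Krebs, A. Meier and J. Virtema. A team based variant of CTL. TIME 2015. arXiv:1505.01964.

[17] A. Krebs, A. Meier, J. Virtema and M. Zimmermann. Synchronous team semantics for temporal logics. arXiv:2409.18667.

[18] S. Schmitz. Complexity hierarchies beyond elementary. *ACM Trans. Comput. Theory* 8(1), 2016.

[19] Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. MFCS 2010.

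[20] F. Yang and J. Väänänen. Propositional logics of dependence. *Ann. Pure Appl. Logic* 167(7), 2016.
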